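# Robust stabilization of a 1-d heat and wave cascade: uncertain diffusivity and the threshold $e^{2\pi}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the cascade of Davron, Marx and Lissy, in which a boundary-controlled 1-d heat equation drives a 1-d wave equation. We ask whether one feedback can make it strongly stable when the diffusivity and the coupling gain are uncertain. Any two diffusivities can be stabilized by a common static linear feedback, but three never can, even with a finite-dimensional linear dynamic feedback. A time-invariant linear feedback with integrable memory can stabilize a nondegenerate compact interval of diffusivities, together with all gains in $[g_-,g_+]\subset(0,\infty)$, if and only if $g_+/g_-<e^{2\pi}$. Below this threshold, it is enough to measure the displacement at one end of the string. A periodic linear feedback based on time reversal stabilizes any prescribed compact set of parameters with nonzero gain.

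## 1 Introduction

This paper concerns the stabilization of

$$
\left\{\begin{array}{ll}
z_t=\kappa z_{xx}, & t>0,\ 0<x<1,\\
z_x(t,0)=0,\quad z_x(t,1)=u(t),\\
w_{tt}=w_{xx}, & t>0,\ 0<x<1,\\
w_x(t,0)=g\,z(t,0),\quad w(t,1)=0,
\end{array}\right.\tag{1}
$$

when the pair $q=(\kappa,g)$ is not known exactly. Both parameters are positive unless stated otherwise. The state $\mathbf Z=(z,w,w_t)$ belongs to
$$\mathcal X=L^2(0,1)\times W,\qquad W=\{w\in H^1(0,1):w(1)=0\}\times L^2(0,1).$$
A feedback *stabilizes* $q$ if $\mathbf Z(t)\to0$ in $\mathcal X$ for every initial state. Decay rates are not addressed here.

Davron, Marx and Lissy [4] studied (1) for $q=(1,1)$. They solve a Sylvester equation to decouple the two components, and obtain strong stability from a collocated feedback in the new variables. Their system comes from a model of earthquake prevention by fluid injection, where the diffusivity and the coupling are properties of the rock. It is therefore natural to ask how much one needs to know about them.

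For a finite-dimensional plant behind a heat equation, robust designs are available [8, 12]. In particular, Krstic's design [8] tolerates small errors in the diffusivity. For wave equations, arbitrarily small delays in the loop can destroy stability [3, 11], and the effect of adding diffusion to a hyperbolic plant is examined in [1]. Lhachemi, Prieur and Trélat stabilize a cascade running from the wave to the heat equation [9], and study controllability in both directions [10]. We know of no robustness result for (1).

One observation underlies our answers. At a high frequency $\mu$, the heat component multiplies a signal by approximately $e^{-(1+i)\sqrt{\mu/2\kappa}}$, up to an algebraic factor. Any uncertainty on $\kappa$ thus makes the phase completely unknown for large $\mu$. However, the phase is tied to the modulus: the multiplier moves along a logarithmic spiral, whose successive turns differ by the factor $e^{2\pi}\approx535$.

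### 1.1 Static and finite-dimensional feedback

Stabilizing finitely many plants with one controller is a classical problem [2]. We first consider the laws
$$u=K\mathbf Z+L\xi,\qquad \dot\xi=M\xi+N\mathbf Z,\qquad \xi\in\mathbb C^n,\ n\ge0,\tag{2}$$
where $L,M$ are matrices and $K,N$ are continuous linear maps on $H^1\times H^2\times H^1$. This allows point values of $z$, $w$, $w_x$ and $w_t$.

**Theorem 1.1.**

(a) *Let $q_1,q_2,q_3$ have distinct diffusivities. For every law (2), at least one of the three closed loops has infinitely many eigenvalues in $\{\operatorname{Re}s\ge0\}$, with eigenvectors whose $\mathbf Z$-component is nonzero.*

(b) *Let $q_1,q_2$ have distinct diffusivities. There are $\alpha>0$ and $K\in W'$ such that $u=-\alpha z(t,1)+K(w,w_t)$ stabilizes both.*

The Sylvester feedback of [4] itself is destabilizing for every $\kappa\ne1$, see Remark 3.1.

### 1.2 Feedback with memory

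By a *feedback with integrable memory* we mean a law
$$u(t)=-\alpha z(t,1)+\int_{[0,t]}K(d\tau)\,\mathbf Z(t-\tau),\tag{3}$$
where $\alpha\ge0$ and $K$ is an $\mathcal X'$-valued measure on $[0,\infty)$ of finite total variation. The memory is empty at time $0$. The feedback of [4] has this form, with $K$ a Dirac mass. Our main result is the following.

**Theorem 1.2.** *Let $\mathcal Q=[\kappa_-,\kappa_+]\times[g_-,g_+]$, with $0<\kappa_-<\kappa_+$ and $0<g_-\le g_+$. The following are equivalent.*

(i) *Some feedback (3) stabilizes every $q\in\mathcal Q$.*

(ii) *There is a real $m\in L^1(0,\infty)$ such that $u(t)=\int_0^tm(\tau)\,w(t-\tau,0)\,d\tau$ stabilizes every $q\in\mathcal Q$.*

(iii) *$g_+/g_-<e^{2\pi}$.*

The threshold does not depend on the interval of diffusivities, however short or long it is.

Treating a margin problem as the search for a holomorphic function that omits a set goes back to Khargonekar and Tannenbaum [7]. Loops of complex order, designed for joint variations of gain and phase, come from CRONE control [5]. Here we need one such loop for each mode of the string, with estimates uniform in the mode, although the number of turns of the spiral is unbounded.

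### 1.3 Periodic feedback

Periodic controllers are known to improve gain margins [6], and time reversal is used in learning control to realize the adjoint of an unknown system [13]. Combining these ideas removes the threshold.

**Theorem 1.3.** *Let $\mathcal Q\subset(0,\infty)\times(\mathbb R\setminus\{0\})$ be compact. There is a linear time-periodic feedback $u=-z(t,1)+v$ that stabilizes every $q\in\mathcal Q$. In each period, $v$ is computed causally from two samples of $(w,w_t)$.*

Section 2 collects facts on the open loop. Theorems 1.1, 1.2 and 1.3 are proved in Sections 3, 4 and 5, respectively.

## 2 Considerations on the open-loop system

We write $u=-\alpha z(t,1)+v$ with $\alpha\ge0$ fixed, and $h(t)=gz(t,0)$. In this section $g$ may have either sign. A hat denotes the Laplace transform. Implicit constants are uniform in the mode index $k$, and for $q$ in compact sets.

System (1) is well posed in $\mathcal X$ for $v\in L^2_{\rm loc}$. This is proved in [4, Proposition 1.1 and §3.4], and the argument is unchanged by $\kappa$ and $g$. A contraction argument in the norm $\sup_t e^{-\lambda t}\|\mathbf Z(t)\|$, with $\lambda$ large, shows that the closed loop (1), (3) has a unique solution. It grows at most exponentially and depends continuously on the initial state.

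### 2.1 The wave component

For $k\in\mathbb Z$, put $\mu_k=(k+\frac12)\pi$ and
$$\beta_k=-\int_0^1(w_t+i\mu_kw)\cos(\mu_kx)\,dx .$$
These coordinates identify $W$, with its energy norm, isometrically with $\ell^2(\mathbb Z)$. We denote the canonical basis by $(\mathbf 1_k)$. Integration by parts and expansion in cosines give
$$\dot\beta_k=i\mu_k\beta_k+h,\qquad w(t,0)=\sum_k\frac{i\beta_k}{\mu_k}.\tag{4}$$
Hence the Laplace transform of $w(t,0)$ is
$$Y(s)-\frac{\tanh s}{s}\,\hat h(s),\qquad Y(s)=\sum_k\frac{i\beta_k^0}{\mu_k(s-i\mu_k)}.\tag{5}$$

### 2.2 The heat component

Let $A=\kappa\partial_{xx}$ with the conditions $z_x(0)=z_x(1)+\alpha z(1)=0$. With $\zeta=\sqrt{s/\kappa}$, define
$$\varphi_s(x)=\frac{\cosh\zeta x}{\zeta\sinh\zeta+\alpha\cosh\zeta},\qquad G^\alpha_q(s)=g\varphi_s(0),\qquad \Gamma(s)z=g\,[(s-A)^{-1}z](0).$$
Then $\hat z=(s-A)^{-1}z^0+\hat v\varphi_s$ and $\hat h=\Gamma(s)z^0+G_q^\alpha\hat v$. We write $G_q=G_q^0$.

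Let $\Omega$ be the union of $\{\operatorname{Re}s\ge0\}\setminus\{0\}$ and the discs $|s-i\mu_k|\le1$. On $\Omega$,
$$G_q^\alpha(s)=\frac{2g}{\zeta}e^{-\zeta}(1+o(1)),\qquad \|\varphi_s\|_{H^1}=o(1)\qquad(|s|\to\infty),\tag{6}$$
$$G_q^\alpha(i\mu_k+\delta)=G_q^\alpha(i\mu_k)(1+O(|\delta|))\qquad(|\delta|\le1),\tag{7}$$
$$\|\Gamma(s)\|\lesssim|s|^{-1}+|s|^{-3/4}.\tag{8}$$
Indeed, (6) follows from the formula for $\varphi_s$, and (7) from (6) and the Schwarz lemma. The normalized eigenfunctions of $A$ are uniformly bounded, and its eigenvalues $-\lambda_n$ satisfy $\lambda_n\ge\kappa n^2\pi^2$ for $n\ge0$. Thus $\|\Gamma(s)\|^2\lesssim\sum_n(|s|^2+n^4)^{-1}$, which gives (8). The product formula for $\sinh$ also gives $|G_q(s)|\le|g|\kappa/|s|$ for $\operatorname{Re}s\ge0$.

Along solutions,
$$\frac{d}{dt}\Gamma(s)z=s\Gamma(s)z-h+G_q^\alpha(s)v.\tag{9}$$
By (8), $\Pi z=(\Gamma(i\mu_k)z)_k$ defines a bounded operator $L^2\to\ell^2$. This is the Sylvester operator of [4], and $p=\beta+\Pi z$ satisfies
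$$\dot p_k=i\mu_kp_k+G_q^\alpha(i\mu_k)v.\tag{10}$$

For $k\ge0$, put $r_k=\sqrt{\mu_k/2}$. Then
$$G_q(i\mu_k)=\frac{g}{d(r_k/\sqrt\kappa)},\qquad d(x):=(1+i)x\sinh((1+i)x).$$
The next lemma says that the turns of this spiral are separated by more than $e^{2\pi}$ at all frequencies, including low ones.

**Lemma 2.1.** *If $x,y>0$ and $d(y)/d(x)$ is a real number greater than $1$, then $d(y)/d(x)>e^{2\pi}$.*

*Proof.* Let $l$ be a continuous logarithm of $d$ on $(0,\infty)$. From $l'=1/x+(1+i)\coth((1+i)x)$ we get
$$\operatorname{Im}l'=\frac{\sinh2x-\sin2x}{\cosh2x-\cos2x}>0,\qquad
\operatorname{Re}l'-\operatorname{Im}l'=\frac1x+\frac{2\sin2x}{\cosh2x-\cos2x}.$$
The last expression is positive for $x\le\pi/2$. For $x>\pi/2$, it is at least $1/x-1/\sinh^2x>0$. In particular $|d|$ is increasing, so $y>x$. The increment of $\operatorname{Im}l$ on $[x,y]$ is then a positive multiple of $2\pi$, and the increment of $\operatorname{Re}l$ is strictly larger. ∎

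## 3 Simultaneous stabilization of two or three systems

### 3.1 Three diffusivities

*Proof of Theorem 1.1(a).* We use Section 2 with $\alpha=0$.

**Step 1:** We locate the high-frequency eigenvalues.

Put $K(s)=K+L(s-M)^{-1}N$, which is holomorphic and bounded for large $|s|$. For $k$ large and $s=i\mu_k+\delta$, let
$$V_s=-\frac{\delta\sinh(s(1-x))}{s\cosh s}\,(1,s).$$
This is holomorphic in $|\delta|\le1$, has norm $O(\mu_k)$ in $H^2\times H^1$, and equals $\mathbf 1_k$ at $\delta=0$. The function $c_k(\delta)=K(s)(0,V_s)$ does not depend on $q$, and $c_k(\delta)=c_k(0)+O(\mu_k|\delta|)$.

If $c_k(0)=0$, then $i\mu_k$ is an eigenvalue for every $q$, with $\mathbf Z=(0,\mathbf 1_k)$. We may therefore assume that $c_k(0)\ne0$ for all large $k$.

For $\delta\neq0$, the function $e^{st}(\varphi_s,G_q(s)V_s/\delta)$ solves (1) with $u=e^{st}$. So $s$ is a closed-loop eigenvalue whenever
$$\delta=\frac{G_q(s)c_k(\delta)}{1-K(s)(\varphi_s,0)}.$$
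Since $\mu_kG_q(i\mu_k)\to0$, (6) and (7) show that the right-hand side equals $c_k(0)G_q(i\mu_k)(1+o(1))$, uniformly on the disc $|\delta|\le2|c_k(0)G_q(i\mu_k)|$. Brouwer's theorem gives a solution
$$\delta_k(q)=c_k(0)G_q(i\mu_k)(1+o(1)).\tag{11}$$
By (6), the argument of $G_q(i\mu_k)$ is $-r_k/\sqrt\kappa-\pi/4+o(1)$.

**Step 2:** We show that the three shifts cannot all point to the left.

Order $a_j=\kappa_j^{-1/2}$ increasingly, and choose $r_*$ with
$$\frac{\pi}{a_3-a_1}<r_*<\frac{\pi}{\max(a_2-a_1,\,a_3-a_2)}.$$
The points $e^{-ia_jr_*}$ cut the unit circle into three arcs shorter than $\pi$. Hence there is $\eta>0$ such that $\max_j\operatorname{Re}(ce^{-ia_jr_*})\ge\eta|c|$ for all $c\in\mathbb C$.

Dirichlet's approximation theorem gives $t_n\to\infty$ with $e^{ia_jt_n}\to1$ for $j=1,2,3$. Since $r_k\to\infty$ and $r_{k+1}-r_k\to0$, there are $k_n\to\infty$ with $r_{k_n}-t_n\to r_*$. By (11), for each large $n$ one of the three numbers $\delta_{k_n}(q_j)$ has positive real part. Some $j$ occurs infinitely often. ∎

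**Remark 3.1.** By (10), the feedback of [4] is $v=-\sum_k\overline{b_k}\,p_k$, where $b_k=G^\alpha_{(1,1)}(i\mu_k)$ and $p$ is computed with the nominal parameters. Thus $c_k(0)=-\overline{b_k}$, and
$$\arg\delta_k(q)=\pi+(1-\kappa^{-1/2})r_k+o(1).$$
For every $\kappa\ne1$, infinitely many eigenvalues have positive real part.

For $q=(1,1)$, (11) gives $\delta_k\sim-|b_k|^2$, which is exponentially small in $\sqrt{\mu_k}$. This is incompatible with the rate $(1+t)^{-1/2}$ stated for this feedback in [4, Theorem 1.6], which would require $|\operatorname{Re}\delta_k|\gtrsim\mu_k^{-2}$. The series bounded from below in Step 3 of that proof sums exactly to $-\overline{b_k}$. This does not affect the strong stability obtained in [4], and we do not use the rate.

### 3.2 Two diffusivities

*Proof of Theorem 1.1(b).* **Step 1:** We choose $\alpha$ so that the two phases are never too close to opposite.

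For $k\ge0$, put $\zeta_j=(1+i)r_k/\sqrt{\kappa_j}$ and $\tau_j=\zeta_j\tanh\zeta_j$. Let $\phi$ be the argument of $\cosh\zeta_1\,\overline{\cosh\zeta_2}$. The sine of the angle between $G_{q_1}^\alpha(i\mu_k)$ and $G_{q_2}^\alpha(i\mu_k)$ is
$$\frac{|P_k(\alpha)|}{|\tau_1+\alpha||\tau_2+\alpha|},\qquad P_k(\alpha)=\operatorname{Im}\big[e^{i\phi}(\tau_1+\alpha)(\overline{\tau_2}+\alpha)\big].$$

The expansion $\zeta\tanh\zeta=2\sum_{n\ge0}\zeta^2/(\zeta^2+\mu_n^2)$ shows that $\operatorname{Im}\tau_j>0$ and $\operatorname{Re}\tau_1\ne\operatorname{Re}\tau_2$. So $(\tau_1+\alpha)/(\tau_2+\alpha)$ does not have constant argument for real $\alpha$, and $P_k\not\equiv0$.

The coefficients of $\alpha^2$ and $\alpha$ in $P_k$ are
$$\sin\phi\qquad\text{and}\qquad\sin\phi\operatorname{Re}(\tau_1+\tau_2)+\cos\phi\operatorname{Im}(\tau_1-\tau_2).$$
Since $|\tau_j|\lesssim r_k$ and $|\operatorname{Im}(\tau_1-\tau_2)|\gtrsim r_k$ for large $k$, the larger of their moduli is bounded below. As $P_k$ has degree at most two, the set $\{\alpha\in(0,1):|P_k(\alpha)|\le\mu_k^{-4}\}$ has measure $O(\mu_k^{-2})$. By the Borel–Cantelli lemma, we can fix $\alpha\in(0,1)$ such that the sine is at least $c\mu_k^{-5}$ for all $k\ge0$.

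Bisecting the angle, we find unimodular numbers $n_k$, with $n_{-k-1}=\overline{n_k}$, such that
$$\operatorname{Re}\big(n_kG^\alpha_{q_j}(i\mu_k)\big)\le-c|\mu_k|^{-5}|G^\alpha_{q_j}(i\mu_k)|,\qquad k\in\mathbb Z,\ j=1,2.\tag{12}$$
We take $v=\sum_k c_k\beta_k$ with $c_k=\varepsilon n_k\mu_k^{-2}$, so that $\sum|c_k|=\varepsilon$.

**Step 2:** We prove stability for small $\varepsilon$.

Fix $j$, and write $G=G_{q_j}^\alpha$ and $b_k=G(i\mu_k)$. For $s=i\mu_k+\delta$, consider the equation
$$\delta=\frac{c_kG(s)}{1-G(s)\sum_{n\ne k}c_n/(s-i\mu_n)}.$$
By (7) and Brouwer's theorem on $|\delta|\le2|c_kb_k|$, it has a solution $\delta_k=c_kb_k(1+O(\varepsilon|b_k|))$. Since $|\mu_k|^5|b_k|$ is bounded, (12) shows that for small $\varepsilon$ all the points $s_k=i\mu_k+\delta_k$ satisfy
$$\operatorname{Re}s_k<0,\qquad G(s_k)\sum_n\frac{c_n}{s_k-i\mu_n}=1.$$
Define
$$\ell_k(\mathbf Z)=\frac{\delta_k}{c_k}\sum_n\frac{c_n\,(\beta_n+\Gamma(s_k)z)}{s_k-i\mu_n}.$$
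By (4) and (9), $\ell_k(\mathbf Z(t))=e^{s_kt}\ell_k(\mathbf Z^0)$. By (8),
$$|\ell_k(\mathbf Z)-\beta_k|\lesssim\varepsilon|b_k|\,\|\beta\|+|\mu_k|^{-3/4}\|z\|.$$
Thus $\ell=(\ell_k)$ is bounded from $\mathcal X$ to $\ell^2$, and $\ell(\mathbf Z(t))\to0$ by dominated convergence. Moreover $\|\beta\|\le C(\|\ell(\mathbf Z)\|+\|z\|)$, with $C$ independent of small $\varepsilon$.

Since $\alpha>0$, expansion in the eigenfunctions of $A$ gives
$$\|z(t)\|\le e^{-c(t-t_0)}\|z(t_0)\|+C\sup_{[t_0,t]}|v|,\qquad\text{where } |v|\le C\varepsilon(\|\ell(\mathbf Z)\|+\|z\|).$$
For small $\varepsilon$, this shows first that $z$ is bounded, and then that $\limsup\|z\|\le\frac12\limsup\|z\|$. Hence $z\to0$ and $\beta\to0$. ∎

## 4 The threshold $e^{2\pi}$

In Theorem 1.2, (ii) clearly implies (i). We prove the other two implications.

### 4.1 The obstruction

*Proof that (i) implies (iii).* Suppose that (3) stabilizes every $q\in\mathcal Q$, and that $g_+\ge e^{2\pi}g_-$. Put $q_0=(\kappa_+,g_-)$. By the uniform boundedness principle, the solutions for $q_0$ satisfy $\|\mathbf Z(t)\|\le M\|\mathbf Z^0\|$ for some $M\ge1$.

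**Step 1:** We derive the characteristic identity.

Write $\hat K=(K_1,K_2)$, which is bounded and continuous on $\operatorname{Re}s\ge0$. Take $\mathbf Z^0=(0,\mathbf 1_k)$ with $k$ large, and $s=i\mu_k+\delta$ with $0<\delta\le1$. Define
$$\tilde G_q(s)=\frac{G_q^\alpha(s)}{1-K_1(s)\varphi_s},\qquad
N(s)=K_2(s)\Big(\frac1{s-i\mu_n}\Big)_{n}=\frac{K_2(s)\mathbf 1_k}{\delta}+O(1).$$
The function $N$ does not depend on $q$. The function $\tilde G_q$ is linear in $g$ and has the asymptotics (6).

The closed-loop equations give $\hat h=\tilde G_q\,(K_2\mathbf 1_k/\delta+N\hat h)$ and $\delta\hat\beta_k=1+\hat h$. Therefore
$$\delta\hat\beta_k\,(1-\tilde G_qN)=1-\tilde G_q\Big(N-\frac{K_2\mathbf 1_k}{\delta}\Big)=1+o(1)\tag{13}$$
as $k\to\infty$, uniformly in $\delta\in(0,1]$ and $q\in\mathcal Q$. In particular, $\tilde G_qN\ne1$.

**Step 2:** We find a point where the loop for $q_0$ has modulus one.

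For $q=q_0$, we have $|\delta\hat\beta_k|\le M$. Also $\delta\hat\beta_k\to0$ as $\delta\downarrow0$, because $\beta_k(t)\to0$. By (13),
$$|1-\tilde G_{q_0}N|\ge\eta:=\frac1{2M},\qquad |\tilde G_{q_0}N|\to\infty\quad(\delta\downarrow0).$$
At $\delta=1$ we have $|\tilde G_{q_0}N|<1$ for large $k$. Hence at some point $s$ of the segment,
$$\tilde G_{q_0}(s)N(s)=e^{i\theta},\qquad \eta\le\theta\le2\pi-\eta.$$

**Step 3:** We move along the spiral.

For $0\le x\le2\pi$, define $\kappa(x)$ by $\kappa(x)^{-1/2}=\kappa_+^{-1/2}+x/r_k$. For large $k$, it lies in $[\kappa_-,\kappa_+]$. Since $\sqrt s/r_k\to1+i$, (6) gives
$$\tilde G_{(\kappa(x),g)}(s)N(s)=\frac{g}{g_-}\exp\big(i\theta-(1+i)x+\epsilon_k(x)\big),$$
where $\epsilon_k$ is continuous and tends to $0$ uniformly. Choose $x$ with $x-\operatorname{Im}\epsilon_k(x)=\theta$, and set $g=g_-e^{x-\operatorname{Re}\epsilon_k(x)}$. Then $g=g_-e^{\theta+o(1)}$ belongs to $[g_-,g_+]$ for large $k$. For this pair, $\tilde G_q(s)N(s)=1$, contradicting (13). ∎

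### 4.2 A loop of complex order

From now on, (iii) holds. We first construct one loop for each mode.

**Lemma 4.1.** *There are $\nu\in(0,\frac12)$, constants $c,C>0$, and functions $\chi_k\in L^1(0,\infty)$, with $\chi_{-k-1}=\overline{\chi_k}$ and $\hat\chi_k(0)\ne0$, such that the following holds. Put $\psi_k(\delta)=\hat\chi_k(\delta)/\delta$. For each $k\in\mathbb Z$ and $q\in\mathcal Q$, with $\gamma=G_q(i\mu_k)$, there is $\omega\in(0,C]$ such that, for $\operatorname{Re}\delta\ge0$ and $\delta\ne0$,*
$$|1+\gamma\psi_k(\delta)|\ge c\,(1+|\gamma\psi_k(\delta)|),\tag{14}$$
$$|\gamma\psi_k(\delta)|\ge c\Big(\frac{\omega}{|\delta|}\Big)^{\nu}\ \text{ if }|\delta|\le\omega,\qquad
|\gamma\psi_k(\delta)|\le C\Big(\frac{\omega}{|\delta|}\Big)^{\nu}\ \text{ if }|\delta|\ge\omega.\tag{15}$$

*Proof.* By conjugation, it suffices to treat $k\ge0$. Fix $g_*$ with $g_+<g_*<e^{2\pi}g_-$, and set
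$$\psi(\delta)=-\frac{d(\xi)}{g_*},\qquad \xi=\nu\log\Big(1+\frac1\delta\Big).$$
This function is holomorphic outside $[-1,0]$ and is $O(\delta^{-2})$ at infinity. For $\operatorname{Re}\delta\ge0$ and $\delta\neq0$, we have $\operatorname{Re}\xi>0$ and $|\operatorname{Im}\xi|\le\nu\pi/2$.

**Step 1:** We prove (14) for $\psi$, when $\nu$ is small.

It is enough to bound $|1+\gamma\psi|$ from below, uniformly in $k$ and $q$. Suppose that this fails for arbitrarily small $\nu$. Then there are $x_n\ge r_0/\sqrt{\kappa_+}$, points $\xi_n$ with $\operatorname{Re}\xi_n>0$ and $\operatorname{Im}\xi_n\to0$, and $g\in[g_-,g_+]$, such that
$$\frac{d(\xi_n)}{d(x_n)}\to\frac{g_*}{g}\in(1,e^{2\pi}).$$
We have $d(\xi)\sim\frac{1+i}{2}\xi e^{(1+i)\xi}$ as $\operatorname{Re}\xi\to\infty$ with $\operatorname{Im}\xi$ bounded. Along a subsequence, one of two cases therefore occurs.

- Both $x_n$ and $\xi_n$ converge. Their limits are positive real numbers, contradicting Lemma 2.1.
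- Both tend to infinity. Comparing moduli shows that $\xi_n-x_n$ is bounded. A limit point $y$ is real and satisfies $e^{(1+i)y}\in(1,e^{2\pi})$. This forces both $y\in2\pi\mathbb Z$ and $0<y<2\pi$, which is impossible.

We fix $\nu\in(0,\frac12)$ accordingly.

**Step 2:** We estimate $|\psi|$.

The zeros of $d$ form the set $\frac\pi2(1+i)\mathbb Z$, so $\psi$ does not vanish for $\operatorname{Re}\delta\ge0$. Its asymptotics at $0$ and at infinity then give $|\psi(\delta)|\asymp f(|\delta|)$ on this half-plane, where
$$f(t)=t^{-\nu}\log(e/t)\quad(t\le1),\qquad f(t)=t^{-2}\quad(t\ge1).$$
The function $t^\nu f(t)$ is nonincreasing.

**Step 3:** We replace the branch point at the origin by a pole.

For $\theta_k\in(0,1)$, put
$$\psi_k(\delta)=\Big(1+\frac{\theta_k}{\delta}\Big)\psi(\delta+\theta_k).$$
Then $\delta\psi_k(\delta)$ is holomorphic outside $[-1-\theta_k,-\theta_k]$, vanishes at infinity, and is nonzero at $0$. By Cauchy's formula, it is the Laplace transform of an exponentially decaying function $\chi_k$.

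If $|\delta|\ge\sqrt{\theta_k}$, the first factor is $1+O(\sqrt{\theta_k})$, so (14) follows from Step 1 when $\theta_k$ is small. If $|\delta|\le\sqrt{\theta_k}$, then $|\gamma\psi_k(\delta)|\ge|\gamma\psi(\delta+\theta_k)|\ge2$ for all $q\in\mathcal Q$, once $\theta_k$ is small enough. This gives (14), with $c$ independent of $k$.

Finally, $|\psi_k(\delta)|\asymp f_k(|\delta|)$ uniformly in $k$, where $f_k(t)=(1+\theta_k/t)f(t+\theta_k)$. The function
$$t^\nu f_k(t)=(1+\theta_k/t)^{1-\nu}\,(t+\theta_k)^\nu f(t+\theta_k)$$
is nonincreasing. Defining $\omega$ by $|\gamma|f_k(\omega)=1$ therefore gives (15). We have $\omega\le C$, because $\gamma$ is bounded and $f_k(t)\le2t^{-2}$ for $t\ge1$. ∎

### 4.3 The stabilizing kernel

*Proof that (iii) implies (ii).* **Step 1:** We define the kernel.

Given $\varepsilon\in(0,1)$, choose $\rho_k=\rho_{-k-1}\in(0,e^{-|\mu_k|}]$ with $\sum_k|\mu_k|\rho_k\|\chi_k\|_{L^1}\le\varepsilon^2$. Set
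$$\hat m(s)=(1+e^{-2s})^2\,\Psi(s),\qquad
\Psi(s)=\frac{\varepsilon}{1+s}+\sum_k\frac{i\mu_k}{4(s-i\mu_k)}\,\psi_k\Big(\frac{s-i\mu_k}{\rho_k}\Big).$$
With $\delta=s-i\mu_k$, the $k$-th term of $\hat m$ is
$$i\mu_k\rho_k\,\hat\chi_k(\delta/\rho_k)\Big(\frac{1-e^{-2\delta}}{2\delta}\Big)^2.$$
The fraction is the Laplace transform of a probability density. Hence $m$ is real and integrable, with $\|m\|_{L^1}\le4\varepsilon+\varepsilon^2$.

**Step 2:** We estimate the loop on $\operatorname{Re}s\ge0$.

We use Section 2 with $\alpha=0$, and put
$$L=\hat m\,G_q\frac{\tanh s}{s}=G_q\,\frac{1-e^{-4s}}{s}\,\Psi,\qquad S=\frac1{1+L},\qquad T=1-S.$$
Let $U_k=\{\operatorname{Re}s\ge0,\ |s-i\mu_k|\le\eta\}$, with $\eta\le1$ to be chosen. The $n$-th term of $\Psi$ is bounded by $|\mu_n|\rho_n\|\chi_n\|_{L^1}|s-i\mu_n|^{-2}$. By (7), on $U_k$ we get
$$L=(1+O(|\delta|))\,G_q(i\mu_k)\,\psi_k(\delta/\rho_k)+O(\varepsilon|\delta|\mu_k^{-2}).$$
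For small $\eta$ and $\varepsilon$, (14) gives $|1+L|\ge\frac c2\big(1+|G_q(i\mu_k)\psi_k(\delta/\rho_k)|\big)$. Fix such an $\eta$. Put $\omega_k=\rho_k\omega\lesssim e^{-|\mu_k|}$, with $\omega$ from Lemma 4.1. By (15), on $U_k$,
$$|S|\lesssim\min\Big(1,\frac{|\delta|}{\omega_k}\Big)^\nu,\qquad
|T|\lesssim\min\Big(1,\frac{\omega_k}{|\delta|}\Big)^\nu+|\delta|\mu_k^{-2}.\tag{16}$$
In particular,
$$|\delta T|\lesssim\mu_k^{-2}\ \text{ on }U_k,\qquad \int_{U_k\cap i\mathbb R}|T|\,|ds|\lesssim\mu_k^{-2}.\tag{17}$$

Outside the sets $U_k$, we have
$$s(1+L)=s+\varepsilon F(s)+O(\varepsilon^2),\qquad F(s)=G_q(s)\frac{1-e^{-4s}}{1+s}.$$
The function $F$ is bounded, and $F(0)=4g\kappa>0$. Thus $|s+\varepsilon F|\ge|s|-C\varepsilon$ everywhere, and $\operatorname{Re}(s+\varepsilon F)\ge c\varepsilon$ in a fixed neighbourhood of $0$. For small $\varepsilon$, it follows that $|s(1+L)|\gtrsim|s|+\varepsilon$, uniformly on $\mathcal Q$.

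Fix such an $\varepsilon$; constants may now depend on it. Then $S$ is holomorphic in the right half-plane, continuous up to the boundary, and satisfies $|S|\lesssim\min(1,|s|)$.

**Step 3:** We estimate the force $h$.

Let $\|\mathbf Z^0\|\le1$, and put $H(s)=\Gamma(s)z^0$. By (5), for large $\operatorname{Re}s$,
$$\hat h=SH+SG_q\hat m\,Y.$$
We use this formula to extend $\hat h$, and hence $\hat\beta_k=(\beta_k^0+\hat h)/\delta$, to $\operatorname{Re}s\ge0$. Outside the sets $U_k$, the function $Y$ is bounded, so (8) gives $|\hat h|\lesssim(1+|s|)^{-3/4}$.

On $U_k$, we have $SG_q\hat m=Ts\tanh\delta$. Also, by (5), (8) and the Schwarz lemma,
$$s\tanh\delta\;Y(s)=-\beta_k^0+O(|\mu_k\delta|),\qquad H(s)=H(i\mu_k)+O(|\mu_k|^{-3/4}|\delta|).$$
With $p_k^0=\beta_k^0+H(i\mu_k)$, this yields
$$\beta_k^0+\hat h=Sp_k^0+\delta\,O\big(|\mu_k|^{-3/4}+|\mu_kT|\big)\qquad\text{on }U_k.\tag{18}$$
By (17), $|\hat h|\lesssim|\mu_k|^{-3/4}+|T|$ on $U_k$. Therefore $\hat h$ is bounded on the half-plane, and
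$$\int_{|\sigma-\mu_n|\le\pi/2}|\hat h(i\sigma)|\,d\sigma\lesssim|\mu_n|^{-3/4},\qquad n\in\mathbb Z.\tag{19}$$

**Step 4:** We show that the wave component tends to zero.

Define
$$R_k(s)=\hat\beta_k(s)-\frac{p_k^0}{\delta+\omega_k}+\frac{H(i\mu_k)}{\delta+1}.$$
On $U_k$, (16) gives
$$\Big|\frac S\delta-\frac1{\delta+\omega_k}\Big|\lesssim1+\frac1{|\delta|}\min\Big(\frac{|\delta|}{\omega_k},\frac{\omega_k}{|\delta|}\Big)^\nu.$$
For $|\delta|\ge\omega_k$, we have used that this difference equals $-T/\delta+\omega_k/(\delta(\delta+\omega_k))$. The integral of the bound over $U_k\cap i\mathbb R$ is bounded independently of $\omega_k$. By (17) and (18),
$$\int_{U_k\cap i\mathbb R}|R_k|\,|ds|\lesssim|\beta_k^0|+|\mu_k|^{-3/4}.$$
Outside $U_k$,
$$R_k=\frac{\hat h}{\delta}+O\Big(\frac{|\beta_k^0|+|\mu_k|^{-3/4}}{|\delta|^2}\Big).$$
Using (19), we obtain
$$\|R_k\|_{L^1(i\mathbb R)}\lesssim|\beta_k^0|+\sum_n\frac{|\mu_n|^{-3/4}}{1+|n-k|}\lesssim|\beta_k^0|+|\mu_k|^{-2/3}.$$

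For fixed $k$, we have $S=O(|\delta|)$ as $\delta\to0$, since $\psi_k$ has a pole there. So $R_k$ is bounded on the half-plane and is $O(1/|s|)$ at infinity. It thus belongs to the Hardy space $H^2$. By the Paley–Wiener theorem and Fourier inversion,
$$\beta_k(t)=e^{i\mu_kt}\big(p_k^0e^{-\omega_kt}-H(i\mu_k)e^{-t}\big)+\frac1{2\pi}\int_{\mathbb R}e^{i\sigma t}R_k(i\sigma)\,d\sigma .$$
The Riemann–Lebesgue lemma gives $\beta_k(t)\to0$. Moreover $\sup_t|\beta_k(t)|\lesssim|\beta_k^0|+|\mu_k|^{-2/3}$, which is square summable. By dominated convergence, $\beta(t)\to0$ in $\ell^2$.

**Step 5:** We show that the heat component tends to zero.

Since $w(t,0)\to0$ and $m\in L^1$, we have $u(t)\to0$. Let $\bar z(t)$ be the spatial mean of $z(t)$, so that $\bar z'=\kappa u\to0$. Expansion in the nonconstant Neumann modes, together with $\sum n^{-2}<\infty$, shows that $z(t)-\bar z(t)\to0$ uniformly on $[0,1]$. By (4),
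$$\beta_0(t+2)+\beta_0(t)=\int_0^2e^{i\pi\tau/2}h(t+2-\tau)\,d\tau=\frac{4i}{\pi}\,g\bar z(t)+o(1).$$
The left-hand side tends to zero. Hence $\bar z(t)\to0$, and $\mathbf Z(t)\to0$. ∎

**Remark 4.2.** We have $\hat m(0)\ne0$ and $\hat m(i\mu_k)=i\mu_k\rho_k\hat\chi_k(0)\ne0$. The controller therefore cancels no pole of the plant on the imaginary axis. Its $L^1$ norm can be made arbitrarily small.

## 5 Stabilization by time reversal

The feedback of [4] multiplies each mode by the conjugate of the transfer function. We let the unknown system perform this multiplication itself.

*Proof of Theorem 1.3.* We use Section 2 with $\alpha=1$.

**Step 1:** We sample the system.

Let $a_0$ be a real function of Gevrey class $3/2$, supported in $[0,1]$, with integral $1$. Put $a(t)=\frac12\int_{t-2}^ta_0$. Then $\int a=1$, and $\int a(t)e^{i\pi nt}dt=0$ for every nonzero integer $n$. Repeated integration by parts gives
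$$\Big|\int a(t)e^{st}dt\Big|\le Ce^{3\operatorname{Re}s-c|s|^{2/3}},\qquad \operatorname{Re}s\ge0.\tag{20}$$

Let $T_0$ be a positive multiple of $4$. On a slot $[nT_0,(n+1)T_0)$, we apply an input
$$v(t)=\varepsilon\,a(t-nT_0)\sum_k\xi_ke^{i\mu_kt},\qquad \xi\in\ell^2 .$$
Let $D=\operatorname{diag}(D_k)$, where $D_k=\varepsilon G_q^1(i\mu_k)$. Fix $\varepsilon>0$ so that $\|D\|\le\frac12$ on $\mathcal Q$. We claim that the state at the end of the slot satisfies
$$p^+=p+D\xi,\qquad \|z^+\|\le\varrho\,(\|z\|+\|D\xi\|),\qquad \varrho=Ce^{-cT_0}.\tag{21}$$

The identity follows from (10). For the inequality, consider the $j$-th heat mode four time units after the start of the slot. By (20), the contribution of $\xi_k$ to it is $O(\varepsilon|\xi_k|e^{-\lambda_j-c|\mu_k|^{2/3}})$. By (6), $|D_k|\gtrsim\varepsilon e^{-C|\mu_k|^{1/2}}$. The Cauchy–Schwarz inequality thus bounds the norm of the total contribution by $C\|D\xi\|$. The heat component then decays freely until the end of the slot.

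**Step 2:** We define the feedback.

Put $(J\beta)_k=\beta_{-k-1}$. Up to sign, $J$ is time reversal of the string. It is an isometric involution, and $JDJ=D^*$.

A period consists of three slots. Superscripts $0,1,2,3$ denote the states at their endpoints. In the three slots we use, successively,
$$\xi=J\beta^0,\qquad \xi=-J\beta^0,\qquad \xi=-J(\beta^1-\beta^0).$$
This law does not involve $q$. Since $\beta^1-\beta^0=DJ\beta^0-\Pi(z^1-z^0)$, the third input equals $-D^*p^0+f$, where
$$f=D^*\Pi z^0+J\Pi(z^1-z^0).$$
The effects of the first two inputs on $p$ cancel, so
$$p^3=(1-DD^*)p^0+Df.\tag{22}$$

**Step 3:** We prove convergence.

Put $x=\|D^*p^0\|$, and suppose that $\varrho\le1$. Since $\|DJ\beta^0\|=\|D^*\beta^0\|$, (21) gives
$$\|f\|\le C(\|z^0\|+\varrho x),\qquad \|z^3\|\le C\varrho(\|z^0\|+x).$$
By (22),
$$\|p^3\|^2\le\|p^0\|^2-2x^2+2x\|f\|+\tfrac14(x+\|f\|)^2\le\|p^0\|^2-x^2+C_1(\|z^0\|^2+\varrho^2x^2).$$
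Choose $T_0$ large, uniformly on $\mathcal Q$. Then $\|p\|^2+(C_1+1)\|z\|^2$ decreases by at least $\frac12(x^2+\|z^0\|^2)$ over each period. Consequently $z(3NT_0)\to0$, and the errors $f^{(N)}$ of the successive periods satisfy $\sum_N\|f^{(N)}\|^2<\infty$.

Iterating (22) in each coordinate gives
$$p_k(3NT_0)=(1-|D_k|^2)^Np_k(0)+\sum_{j<N}D_k(1-|D_k|^2)^{N-1-j}f_k^{(j)}.$$
Since $D_k\ne0$, this tends to zero as $N\to\infty$. By the Cauchy–Schwarz inequality, it is bounded by $|p_k(0)|+(\sum_j|f_k^{(j)}|^2)^{1/2}$, which is square summable in $k$. Hence $p(3NT_0)\to0$ in $\ell^2$, and so $\mathbf Z(3NT_0)\to0$. Within each period, well-posedness gives $\|\mathbf Z(t)\|\le C\|\mathbf Z(3NT_0)\|$, which concludes the proof. ∎
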